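# Computing the lexicographic kernel from approximate excesses

Claude

*Autonomous unpublished manuscript*

**Abstract** Faigle, Kern and Kuipers showed that an element of the lexicographic pre-kernel of a game can be found efficiently if minimum excesses can be computed exactly. We extend their theorem to inexact information. From estimates of the minimum excess with additive error $\eta$, we efficiently compute an allocation that lies exactly in the lexicographic pre-kernel of a game whose costs differ from the given ones by $O(\eta n^3\log n)$. A separation routine of tolerance $\eta$ for a single $\varepsilon$-core also suffices, provided $\varepsilon$ lies below the least core value by an explicit margin of order $\eta n^2\log n$. For $\eta=0$, this yields the earlier conclusion under a strictly weaker assumption. For weighted voting games, whose minimum excesses are NP-hard to compute, we obtain a fully polynomial approximation scheme, with the error measured as a perturbation of the game. Closeness to the lexicographic pre-kernel of the unperturbed game cannot be guaranteed by any efficient deterministic algorithm in our oracle model.

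**Keywords** Kernel · Lexicographic · Approximate separation · Backward error

**AMS Classification** 90C27 · 91A12

## 1 Introduction

The *lexicographic kernel* of a cooperative game consists of the allocations whose sorted vector of surpluses is lexicographically maximal. It was proposed by G. Kalai (see Maschler and Peleg 1976) and studied by Yarom (1981). Like the nucleolus of Schmeidler (1969), it refines both the least core and the kernel of Davis and Maschler (1965).

The general algorithmic result on this concept is due to Faigle et al. (2006, Theorem 4.1), building on Faigle et al. (2001): an element of the lexicographic pre-kernel is efficiently computable whenever the minimum excess of every allocation is. Later work obtains the nucleolus from a stronger subroutine, which minimizes the excess outside a given linear subspace (Könemann and Toth 2020; Lu et al. 2026). Other work gives a strongly polynomial algorithm for convex games (Maggiorano et al. 2025) or improves the underlying methods for linear programs given by oracles (Dadush et al. 2026). These results all rely on exact subroutines.

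Frequently, however, the minimum excess can only be approximated. Weighted voting games are a standard example. For them, Elkind et al. (2009) approximate the least core value, and Pashkovich (2018) computes the nucleolus in pseudo-polynomial time. It is not obvious how to get past the least core with an approximate subroutine, since a small error in one linear program of a lexicographic sequence may change the next program drastically. Hartman et al. (2023) treat lexicographic max-min problems with an approximate solver. Their solver must satisfy the constraints inherited from earlier programs exactly, which approximate excesses do not allow us to check.

We show that approximate excesses are nevertheless enough. Given estimates with additive error $\eta$, our algorithm changes the costs by $O(\eta n^3\log n)$ and finds an exact element of the lexicographic pre-kernel of the resulting game. In the language of numerical analysis, it has small *backward error* (Wilkinson 1963). In the original game, the allocation satisfies the least core inequalities and all the pre-kernel equations up to the same error.

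The algorithm needs to see only one $\varepsilon$-core, with $\varepsilon$ below the least core value by a margin proportional to $\eta$. In particular, if the core is nonempty and violated core constraints can be found efficiently, we obtain an element of the lexicographic pre-kernel of the game itself. This is an algorithmic counterpart of Yarom's (1981) theorem that the lexicographic kernel is a geometrical locus of every nonempty $\varepsilon$-core.

The sequence of linear programs and the bound on the size of their values are adapted from Faigle et al. (2006). Reading surpluses off an $\varepsilon$-core goes back to Maschler et al. (1979). Collecting the inequalities that an approximate separation routine supplies to the ellipsoid method goes back to Karmarkar and Karp (1982). The new ingredient is a way of making such a collection certify *exact* optimality. We repeatedly freeze the costs of the coalitions found so far and raise all other costs by $\eta$. Each repetition essentially halves the influence of the unknown coalitions on the optimum, and after $O(n\log n)$ repetitions they have none.

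## 2 Basic definitions

A *game* $(N,c)$ has players $N=\{1,\dots,n\}$, $n\ge2$, and a cost function $c:2^N\to\mathbb R$ with $c(\emptyset)=0$. A coalition $S$ is *proper* if $\emptyset\ne S\ne N$. We write $\mathbf 1_S$ for its incidence vector, $\mathbf 1_i$ for the $i$-th unit vector, and $x(S)=\sum_{i\in S}x_i$. The sets of *allocations* and of *individually rational* allocations are

$$X=\{x\in\mathbb R^n\mid x(N)=c(N)\},\qquad X^*=\{x\in X\mid x_i\le c(\{i\})\ \ \forall i\in N\}.$$

Let $I$ be the set of ordered pairs of distinct players. For $(i,j)\in I$, put $\mathcal S_{ij}=\{S\subseteq N\mid i\in S,\ j\notin S\}$. The *excess*, the *minimum excess* and the *surplus* are

$$e^c(S,x)=c(S)-x(S),\qquad e^c_{\min}(x)=\min_{S\text{ proper}}e^c(S,x),\qquad s^c_{ij}(x)=\min_{S\in\mathcal S_{ij}}e^c(S,x).$$

The *$\varepsilon$-core* is $\{x\in X\mid e^c_{\min}(x)\ge\varepsilon\}$, and the *core* is the $0$-core. The largest $\varepsilon$ for which this set is nonempty is the *least core value* $\varepsilon^*(c)$, and the corresponding set is the *least core*. The *pre-kernel* $\mathcal K(c)$ consists of the $x\in X$ with $s^c_{ij}(x)=s^c_{ji}(x)$ for all $(i,j)\in I$.

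Let $\theta^c(x)$ list the $n(n-1)$ surpluses in nondecreasing order. Its lexicographic maximizers over $X$ form the *lexicographic pre-kernel* $\mathcal K_{\rm lex}(c)$. If $X^*\neq\emptyset$, its lexicographic maximizers over $X^*$ form the *lexicographic kernel* $\mathcal K^*_{\rm lex}(c)$. Maximizers exist because $\theta^c$ is continuous and $\varepsilon$-cores are compact. We use the following known fact (Maschler and Peleg 1976; Faigle et al. 2006, Proposition 2.1).

**Proposition 2.1** *$\mathcal K_{\rm lex}(c)$ is contained in $\mathcal K(c)$ and in the least core of $c$.*

Call a game $(N,g)$ a *$\gamma$-perturbation* of $(N,c)$ if

$$c(S)\le g(S)\le c(S)+\gamma\qquad\text{for all }S\subseteq N$$

and $g$ agrees with $c$ on $N$ and on all singletons. The two games then have the same sets $X$ and $X^*$.

**Proposition 2.2** *If $g$ is a $\gamma$-perturbation of $c$ and $x\in\mathcal K_{\rm lex}(g)$, then*

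$$e^c_{\min}(x)\ge\varepsilon^*(c)-\gamma\qquad\text{and}\qquad|s^c_{ij}(x)-s^c_{ji}(x)|\le\gamma\quad\text{for all }(i,j)\in I.$$

*Proof* We have $s^g_{ij}(x)-\gamma\le s^c_{ij}(x)\le s^g_{ij}(x)$ for all pairs. Proposition 2.1 gives $s^g_{ij}(x)=s^g_{ji}(x)$ and $e^g_{\min}(x)=\varepsilon^*(g)\ge\varepsilon^*(c)$. □

## 3 The computational model

We adopt the model of Faigle et al. (2006). Costs are rational. A game is presented by $N$, a bound $\langle c\rangle$ on the binary size of its cost values, and an oracle that returns $c(S)$ for given $S$. An algorithm is *efficient* if its number of bit operations and of oracle and subroutine calls is polynomial in $n$, $\langle c\rangle$ and the size of any further input. All our algorithms are deterministic.

For rational numbers $\eta\ge0$ and $\varepsilon$, which are part of the input, we consider two kinds of subroutine. The first approximates the minimum excess, and the second approximately separates one $\varepsilon$-core.

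> **(AM$_\eta$)** Given $x\in X$, return a rational number of polynomial size that differs from $e^c_{\min}(x)$ by at most $\eta$.

> **(AS$_{\varepsilon,\eta}$)** Given $x\in X$, either return a proper coalition $S$ with $e^c(S,x)<\varepsilon$, or accept $x$. Accepting is permitted only if $e^c_{\min}(x)\ge\varepsilon-\eta$.

The answers need not be the exact answers for any one game. The assumption (CCM) of Faigle et al. (2006) says that (AM$_0$) has an efficient implementation. The penalty argument by which one extracts a coalition from exact minimum excesses (cf. Faigle et al. 2001) tolerates errors.

**Lemma 3.1** *Given (AM$_\eta$), we can efficiently implement (AS$_{\varepsilon,2n\eta}$) for every rational $\varepsilon$.*

*Proof* Fix $x\in X$. For disjoint nonempty $A,B\subseteq N$, let $m(A,B)$ be the smallest excess at $x$ of a coalition $S$ with $A\subseteq S\subseteq N\setminus B$. The number $M=1+2(2^{\langle c\rangle}+\sum_i|x_i|)$ exceeds the difference of any two excesses. Consider the allocation

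$$y=x+M(|B|\mathbf 1_A-|A|\mathbf 1_B).$$

The difference $y(S)-x(S)$ equals $M|A||B|$ if $A\subseteq S\subseteq N\setminus B$, and is at most $M|A||B|-M$ otherwise. Hence $e^c_{\min}(y)=m(A,B)-M|A||B|$, and one call estimates $m(A,B)$ within $\eta$.

Start with the pair $(A,B)=(\{i\},\{j\})$ that has the smallest estimate. Add the other players one at a time to $A$ or to $B$, whichever gives the smaller estimate. Each of these $n-1$ decisions loses at most $2\eta$. So the final set $A$ satisfies $e^c(A,x)\le e^c_{\min}(x)+2n\eta$. Return $A$ if $e^c(A,x)<\varepsilon$, and accept otherwise. □

**Remark** Exact separation of a nonempty core is strictly weaker than (CCM). Let $n\ge4$. Give cost $0$ to $N$ and the singletons, and cost $1$ to all other proper coalitions, except possibly one of cost $1/2$. The core is $\{0\}$, and every other allocation violates a singleton constraint. Yet computing $e^c_{\min}(2\cdot\mathbf 1_{\{1,2\}}-4\cdot\mathbf 1_3)$ may require the costs of all $2^{n-3}$ coalitions that contain $1$ and $2$ but not $3$.

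We need the ellipsoid method in the following form (Grötschel et al. 1988, Theorem 6.4.1). Suppose a polyhedron $P\subseteq\mathbb R^n$ is given by a strong separation oracle and is known to have a description by inequalities of size at most $\beta$. Then a deterministic algorithm finds a point of $P$, or declares $P$ empty, in oracle time polynomial in $n$ and $\beta$.

**Lemma 3.2** *Let $\Sigma$ be a finite system of linear inequalities in $n$ variables, each of size at most $\beta$. Suppose that a routine, given a rational point, either returns an inequality of $\Sigma$ violated by that point or accepts it. In oracle time polynomial in $n$ and $\beta$, we can find an accepted point or an infeasible subsystem of $\Sigma$.*

*Proof* Run the above algorithm for the solution set of $\Sigma$, with the routine as its oracle, and stop as soon as a point is accepted. Until then every answer is a correct separation, so the time bound applies.

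If the algorithm outputs a solution of $\Sigma$, the routine has to accept it. If it declares emptiness, let $\Sigma'$ consist of the inequalities returned. The same run is also a correct run for $\Sigma'$, so $\Sigma'$ is infeasible. □

## 4 The lexicographic pre-kernel of a nearby game

Put

$$D=(n+1)!\qquad\text{and}\qquad R=\lceil\log_2(4(n+1)D^2)\rceil+2=O(n\log n).$$

Our main result is the following.

**Theorem 4.1** *Let $p=(n-1)R=O(n^2\log n)$. Suppose that a subroutine (AS$_{\varepsilon,\eta}$) is given and that the $(\varepsilon+p\eta)$-core of $c$ is nonempty. Then we can efficiently compute a $p\eta$-perturbation $g$ of $c$ and an allocation $x\in\mathcal K_{\rm lex}(g)$.*

*The same holds for $\mathcal K^*_{\rm lex}(g)$ with $p=n(n-1)R$, provided the $(\varepsilon+p\eta)$-core of $c$ meets $X^*$.*

The game $g$ is returned as a list of polynomially many coalitions with their costs, together with a number $\tau$ such that $g(S)=c(S)+\tau$ for all other proper $S$.

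**Corollary 4.2** *Given (AM$_\eta$) for an arbitrary game $(N,c)$, we can efficiently compute an $O(\eta n^3\log n)$-perturbation $g$ of $c$ and an allocation in $\mathcal K_{\rm lex}(g)$. If $X^*\neq\emptyset$, the same holds for $\mathcal K^*_{\rm lex}(g)$ with the bound $O(\eta n^4\log n)$.*

*Proof* The allocation $\bar x_i=c(\{i\})-\frac1n\big(\sum_jc(\{j\})-c(N)\big)$ lies in $X^*$ whenever $X^*\ne\emptyset$. Choose $\varepsilon=-2^{\langle c\rangle}-\sum_i|\bar x_i|-2np\eta$, so that $\bar x$ lies in the $(\varepsilon+2np\eta)$-core. Now apply Lemma 3.1, and then Theorem 4.1 with tolerance $2n\eta$. □

For $\eta=0$ we have $g=c$. Corollary 4.2 then becomes the theorem of Faigle et al. (2006), while Theorem 4.1 reaches the same conclusion from the separation of any one nonempty $\varepsilon$-core.

The rest of this section proves Theorem 4.1. We treat both versions together and write $Y$ for $X$ or $X^*$, respectively.

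The algorithm maintains a *current game* $g$, a number $\tau\ge0$ and a list $L$ of proper coalitions, such that $g(S)=c(S)+\tau$ for all proper $S\notin L$. Initially $g=c$, $\tau=0$, and $L$ consists of the singletons. Let $g[L,\sigma]$ be the game obtained from $g$ by adding $\sigma$ to the cost of every proper coalition outside $L$. Only two operations change the state:

- To *freeze* a family $\mathcal T$ is to replace $L$ by $L\cup\mathcal T$. The game $g$ does not change.
- To *raise* is to replace $g$ by $g[L,\eta]$ and $\tau$ by $\tau+\eta$.

Thus costs never decrease, frozen costs never change, and $g$ is always a $\tau$-perturbation of $c$.

We proceed in stages. Let $t_0=\varepsilon+p\eta$. Before stage $k$ we have numbers $t_0\le t_1\le\dots\le t_{k-1}$ and disjoint sets $I_1,\dots,I_{k-1}\subseteq I$. The pairs in $J_k=I\setminus(I_1\cup\dots\cup I_{k-1})$ are called *free*. If $J_k\neq\emptyset$, stage $k$ deals with the problem

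$$\begin{aligned}\operatorname{opt}_k(g):=\max\ &t\\ &s^g_{ij}(x)\ge t_l&&(i,j)\in I_l,\ 1\le l<k\\ &s^g_{ij}(x)\ge t&&(i,j)\in J_k\\ &t\ge t_{k-1},\quad x\in Y.\end{aligned}\tag{1}$$

This is a linear program, in which $s^g_{ij}(x)\ge u$ abbreviates the inequalities $x(S)+u\le g(S)$, $S\in\mathcal S_{ij}$. We shall maintain that at the start of stage $k$

$$\text{(1) is feasible}\qquad\text{and}\qquad\tau\le(k-1)R\eta\le(p-R)\eta.\tag{2}$$

For $k=1$ this holds by the hypothesis of the theorem. Raising preserves feasibility.

Let $V_k(L)$ be the value of the *relaxation* of (1) in which the surplus constraints are imposed only for coalitions $S\in L$. The relaxation is an explicit linear program. Its feasible region is bounded, because $L$ contains the singletons, $x(N)$ is fixed and $t\ge t_{k-1}$. Consequently,

$$\operatorname{opt}_k(g[L,\sigma])\le V_k(L)\quad\text{for all }\sigma\ge0,\text{ with equality for large }\sigma.\tag{3}$$

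We first turn the subroutine into a test for the value of (1).

**Lemma 4.3** *Assume that (1) is feasible and $\tau\le p\eta$. Given a rational $u\ge t_{k-1}$, we can efficiently find one of the following:*

*(a) an allocation $x$ such that $(x,u)$ is feasible in (1) for the game $g[L,\eta]$;*

*(b) a family $\mathcal T$ of proper coalitions with $V_k(L\cup\mathcal T)<u$.*

*The cardinality of $\mathcal T$ is polynomial in $n$ and the size of the numbers involved, independently of $|L|$.*

*Proof* Put $\rho_{ij}=t_l$ for $(i,j)\in I_l$ and $\rho_{ij}=u$ for free pairs. Then $\rho_{ij}\ge t_0\ge\varepsilon+\tau$. Let $\Sigma$ be the system

$$x\in Y,\qquad e^g(S,x)\ge\rho_{ij}\quad\text{for }(i,j)\in I,\ S\in\mathcal S_{ij}.$$

We describe a routine for Lemma 3.2. Given $x$, first check $x\in Y$ and the inequalities with $S\in L$, and return a violated inequality if there is one. Otherwise call (AS$_{\varepsilon,\eta}$), for every $(i,j)\in I$, at the allocation

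$$y=x+(\rho_{ij}-\tau-\varepsilon)(\mathbf 1_i-\mathbf 1_j).$$

Suppose a call returns a coalition $S$, so that $e^c(S,y)<\varepsilon$. If $S\in\mathcal S_{ij}$, then

$$e^g(S,x)\le e^c(S,x)+\tau=e^c(S,y)+\rho_{ij}-\varepsilon<\rho_{ij}.$$

If $S\notin\mathcal S_{ij}$, then $y(S)\le x(S)$. Therefore $e^g(S,x)<\varepsilon+\tau\le\rho_{i'j'}$ for any $i'\in S$ and $j'\notin S$. In both cases we can return a violated inequality of $\Sigma$.

If all calls accept, the routine accepts $x$. Then, for every $(i,j)\in I$ and $S\in\mathcal S_{ij}\setminus L$, the corresponding $y$ gives

$$e^g(S,x)+\eta=e^c(S,y)+\rho_{ij}-\varepsilon+\eta\ge\rho_{ij}.$$

So an accepted point satisfies (a). An infeasible subsystem of $\Sigma$ gives (b), with $\mathcal T$ the family of proper coalitions occurring in it. □

The test leaves a gap, since (a) refers to $g[L,\eta]$ and (b) refers to $g$. We close the gap by repeating the following *round*, in which $\delta>0$ is a precision specified below.

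1. Compute $V=V_k(L)$ and apply the test with $u=V$. If the outcome is (a), call the allocation $x^k$, raise, and end the stage.
2. Otherwise, bisect the interval $[a,b]=[t_{k-1},V]$, keeping $g$ and $L$ fixed. Test the midpoint, and let it replace $a$ on outcome (a) and $b$ on outcome (b). Stop when $b-a\le\delta$.
3. Freeze the family $\mathcal T$ obtained for the final value of $b$. Then raise.

Throughout step 2 we have $a\le\operatorname{opt}_k(g[L,\eta])$. Hence the family frozen in step 3 satisfies

$$V_k(L\cup\mathcal T)\le\operatorname{opt}_k(g[L,\eta])+\delta,\tag{4}$$

where $g$ and $L$ are as at the start of the round.

If $\eta>0$, we take $\delta=\eta/(4D)$. If $\eta=0$, the game never changes, and the values of (1) and of all its relaxations have polynomial size (Schrijver 1986, Chap. 10). We then take a $\delta$ of polynomial size that is smaller than every nonzero difference of two such values.

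**Lemma 4.4** *Assume (2). Then stage $k$ ends after at most $R$ rounds. At its end, $(x^k,V_k(L))$ is feasible in (1) for the current game.*

*Proof* The second assertion follows from step 1. For the first, number the rounds $0,1,\dots$. By (2), Lemma 4.3 applies in rounds $0,\dots,R-1$. Let $g_r$ and $L_r$ be the game and the list at the start of round $r$, and define

$$\varphi_r(\sigma)=\operatorname{opt}_k(g_r[L_r,\sigma])\qquad(\sigma\ge0).$$

If $\varphi_r(0)=V_k(L_r)$, then outcome (b) is impossible in step 1, and round $r$ is the last. For $\eta=0$, (4) and the choice of $\delta$ show that this happens for $r=1$ at the latest. So let $\eta>0$.

Write the program defining $\varphi_r(\sigma)$ as $\max\{t\mid A\binom xt\le w+\sigma d\}$. The matrix $A$ has $n+1$ columns and entries in $\{0,\pm1\}$. The vector $d$ is the $0/1$ vector marking the inequalities of proper coalitions outside $L_r$. By duality,

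$$\varphi_r(\sigma)=\min_\lambda\,(\lambda^Tw+\sigma\lambda^Td),$$

where $\lambda$ ranges over the vertices of $\{\lambda\ge0\mid\lambda^TA=(0,\dots,0,1)\}$. A vertex has at most $n+1$ nonzero components. By Cramer's rule, each is a quotient of two nonzero integers of absolute value at most $D$. So $\varphi_r$ is concave, nondecreasing and piecewise linear, and

$$\text{every slope of }\varphi_r\text{ is }0\text{ or lies in }[\,1/D,\ (n+1)D\,].\tag{5}$$

Put $h_r=\varphi_r(\eta)-\varphi_r(0)$. By (5), $h_0\le(n+1)D\eta$. Suppose round $r$ is not the last, and consider the concave function

$$\psi(\sigma)=\operatorname{opt}_k(g_r[L_{r+1},\sigma]).$$

Freezing does not change the game, so $\psi(0)=\varphi_r(0)$. By (3) and (4),

$$\psi(\sigma)\le V_k(L_{r+1})\le\varphi_r(\eta)+\delta=\psi(0)+h_r+\delta\qquad\text{for all }\sigma\ge0.$$

The raise in step 3 gives $\varphi_{r+1}(\sigma)=\psi(\eta+\sigma)$. Concavity of $\psi$ now yields

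$$h_{r+1}=\psi(2\eta)-\psi(\eta)\le\frac{\psi(2\eta)-\psi(0)}2\le\frac{h_r+\delta}2\tag{6}$$

and, for the right derivative at $0$,

$$\varphi'_{r+1}(0)\le\frac{\psi(\eta)-\psi(0)}\eta\le\frac{h_r+\delta}\eta.\tag{7}$$

By induction, (6) gives $h_r\le2^{-r}h_0+\delta$. Suppose the stage has not ended in rounds $0,\dots,r$, where $r=R-2$. Since $2^r\ge4(n+1)D^2$, we obtain

$$h_r+\delta\le\frac{\eta}{4D}+2\delta<\frac\eta D.$$

By (5) and (7), $\varphi'_{r+1}(0)=0$. Being concave and nondecreasing, $\varphi_{r+1}$ is constant, and by (3) its value is $V_k(L_{r+1})$. Thus round $R-1$ is the last. □

At the end of the stage we put $t_k=V_k(L)$ and compute an optimal dual solution of the relaxation. The dual constraint belonging to the variable $t$ forces a positive multiplier on some inequality

$$x(S_k)+t\le g(S_k)\qquad\text{with }S_k\in L\cap\mathcal S_{ij},\ (i,j)\in J_k.$$

Every later game agrees with the present one on $L$ and is at least as large elsewhere. So $(x^k,t_k)$ stays feasible, and the present relaxation stays a relaxation. By complementary slackness, the following holds for the present game and for every later game $g$:

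$$(x^k,t_k)\text{ is optimal in (1), and every optimal }(x,t_k)\text{ has }e^g(S_k,x)=t_k.\tag{8}$$

If $Y=X^*$, let $I_k$ consist of the free pairs $(i,j)$ with $i\in S_k$ and $j\notin S_k$. This set is nonempty, so there are at most $n(n-1)$ stages.

If $Y=X$, let $I_k$ consist of the free pairs $(i,j)$ for which $S_k$ contains exactly one of $i$ and $j$. The pairs that remain free are then those inside a class of the partition of $N$ generated by $S_1,\dots,S_k$. Every stage splits a class, so there are at most $n-1$ stages.

In both cases there are at most $p/R$ stages, each with at most $R$ raises. If a further stage follows, $(x^k,t_k)$ is feasible for it. This establishes (2) for all stages and shows that the final game is a $p\eta$-perturbation of $c$.

**Lemma 4.5** *Let $m$ be the last stage and $g$ the final game. Then $x^m$ lexicographically maximizes $\theta^g$ over $Y$.*

*Proof* Let $x^*$ be a lexicographic maximizer of $\theta^g$ over $Y$. We show by induction on $k$ that

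$$s^g_{ij}(x^*)=t_l\ \text{ on }I_l\ \ (1\le l\le k),\qquad s^g_{ij}(x^*)\ge t_k\ \text{ on }J_{k+1}.\tag{9}$$

For $k=0$, this holds because $g\ge c$ and the $t_0$-core of $c$ meets $Y$.

Assume (9) for $k-1$, and let $f=|I\setminus J_k|$. The first $f$ components of $\theta^g(x^*)$ are the numbers $t_l$, $1\le l<k$, with multiplicities $|I_l|$. By (8), the first $f$ components of $\theta^g(x^k)$ are at least as large, and all its further components are at least $t_k$. If some free pair had $s^g_{ij}(x^*)<t_k$, then $\theta^g(x^k)$ would be lexicographically larger than $\theta^g(x^*)$. Hence $(x^*,t_k)$ is optimal in (1).

Now (8) gives $e^g(S_k,x^*)=t_k$. Thus $s^g_{ij}(x^*)=t_k$ for all $(i,j)\in J_k$ with $i\in S_k$ and $j\notin S_k$. If $Y=X$, Proposition 2.1 extends this to the reversed pairs. This proves (9).

The sets $I_1,\dots,I_m$ cover $I$. So $s^g_{ij}(x^m)\ge s^g_{ij}(x^*)$ for every pair, and $x^m$ is a maximizer as well. □

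It remains to bound the size of the numbers $t_k$ uniformly in $k$, for which we follow Faigle et al. (2006). Let $g$ be the game after stage $k$. By (8) and $t_0\le\dots\le t_k$, the vector $(t_1,\dots,t_k)$ is the lexicographic maximum of $(u_1,\dots,u_k)$ over the polyhedron

$$\{(x,u_1,\dots,u_k)\mid x\in Y,\ \ s^g_{ij}(x)\ge u_l\ \text{ for }(i,j)\in J_l,\ 1\le l\le k\}.$$

Its inequalities have coefficients in $\{0,\pm1\}$, and every cost $g(S)$ has the form $c(S)+\nu\eta$ with an integer $0\le\nu\le p$. The lexicographic maximizers form a nonempty face, which therefore contains a point of size polynomial in $n$, $\langle c\rangle$ and the size of $\eta$ (Schrijver 1986, Chap. 10).

It follows that all values $V_k(L)$ and all bisection points have polynomial size, and that each bisection takes polynomially many steps. Each of the at most $p$ rounds adds polynomially many coalitions to $L$. The algorithm is thus efficient, which completes the proof of Theorem 4.1.

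## 5 Simple games and the limits of approximation

A *simple game* is a monotone function $v:2^N\to\{0,1\}$ with $v(\emptyset)=0$ and $v(N)=1$. Coalitions of value $1$ are *winning*. We identify $v$ with the cost game $c=-v$. In terms of the payoff vector $y=-x$, the excess of $S$ is $y(S)-v(S)$.

**Corollary 5.1** *Consider a class of simple games in which $v$ can be evaluated in polynomial time and in which finding a cheapest winning coalition, for nonnegative prices, admits a fully polynomial approximation scheme. For rational $0<\gamma\le1$, a $\gamma$-perturbation $g$ of $c$ and an element of $\mathcal K_{\rm lex}(g)$ can be computed in time polynomial in the input length and $1/\gamma$. If $X^*\ne\emptyset$, the same holds for $\mathcal K^*_{\rm lex}(g)$.*

*Proof* Let $\eta=\gamma/p$. It suffices to find, for given $y$ and $(i,j)\in I$, a coalition in $\mathcal S_{ij}$ whose excess is within $\eta$ of the surplus. The best of these coalitions implements (AS$_{\varepsilon,\eta}$) for every $\varepsilon$, and $\varepsilon$ can be chosen as in Corollary 4.2.

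Let $S_0=\{i\}\cup\{l\ne j\mid y_l\le0\}$. By monotonicity, the surplus is attained at a coalition $S\supseteq S_0$. If it is not attained at $S_0$, then $S$ is winning and $y(S\setminus S_0)<1$.

Give price $0$ to the players of $S_0$, price $2$ to $j$, and price $y_l$ to every other player $l$. Compute a winning coalition $T$ whose price is within a factor $1+\eta$ of the minimum. If $S_0$ does not attain the surplus, this price is at most $y(S\setminus S_0)+\eta<2$. Then $j\notin T$, and the excess of $S_0\cup T$ is within $\eta$ of the surplus. So we take $S_0$ if $j\in T$, and the better of $S_0$ and $S_0\cup T$ otherwise. □

In a *weighted voting game*, a coalition wins if its total weight reaches a quota. Finding a cheapest winning coalition is the minimization knapsack problem, which has a fully polynomial approximation scheme (see Kellerer et al. 2004). So Corollary 5.1 applies. By Proposition 2.2, we obtain a single allocation that satisfies the least core inequalities and all the pre-kernel equations within $\gamma$.

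These games violate (CCM) unless P = NP. Indeed, take positive integer weights $w_i$ of sum $2W$, quota $W$, and $y_i=w_i/(2W)$. The minimum excess equals $-1/2$ exactly when the weights can be partitioned into two equal halves.

One might hope to strengthen Corollary 4.2 by asking for an allocation close to $\mathcal K_{\rm lex}(c)$ itself. A standard doubling construction rules this out.

**Proposition 5.2** *For every $q\ge1$ there is a family of games with $n=4q+4$ players, integer costs of absolute value at most $2^{q+3}$, and subroutines (AM$_1$) with the following property. Every deterministic algorithm that makes fewer than $2^q$ calls to the cost oracle returns, for some game $c$ of the family, a vector at distance at least $2^{q-1}$ from $\mathcal K_{\rm lex}(c)$ in the maximum norm.*

*Proof* The players are $a_k,b_k,d_k$ for $0\le k\le q$, a player $o$, and a set $H$ of $q$ further players. Define a game $c_0$ as follows. Give cost $0$ to $N$, to the coalitions

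$$\{a_k,d_k\},\ \{b_k,d_k\}\ \ (0\le k\le q),\qquad\{a_k,b_k,d_{k+1}\}\ \ (0\le k<q),\qquad\{h\}\ \ (h\in H),$$

and to their complements. For $T\subseteq H$, give cost $1$ to $U_T=\{a_0\}\cup T$ and cost $0$ to $N\setminus U_T$. All other proper coalitions cost $2^{q+3}$.

The displayed coalitions are tight at every core allocation. Hence every core allocation is a multiple $\mu z$ of the vector given by

$$z_{a_k}=z_{b_k}=2^k,\qquad z_{d_k}=-2^k,\qquad z_o=1-2^{q+1},\qquad z_h=0\ \ (h\in H).$$

The coalitions $U_T$ and their complements impose $0\le\mu\le1$. The remaining constraints then hold, since $\sum_i|z_i|<2^{q+3}$.

Let $c_T$ and $c'_T$ arise from $c_0$ by lowering the cost of $U_T$ and of $N\setminus U_T$, respectively, by $1$. Their cores are $\{0\}$ and $\{z\}$. By Proposition 2.1, these are also their lexicographic pre-kernels. The family consists of $c_0$ and all games $c_T$ and $c'_T$. For each of them, returning $e^{c_0}_{\min}(x)$ is a valid subroutine (AM$_1$).

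Run the algorithm on $c_0$. For some $T\subseteq H$, it queries the cost of neither $U_T$ nor $N\setminus U_T$. It therefore returns the same vector for $c_T$ and for $c'_T$. As $z_{a_q}=2^q$, this vector has distance at least $2^{q-1}$ from $0$ or from $z$. □

**Remark** We do not know whether the factor $p$ in Theorem 4.1 can be replaced by a constant. Because of this factor, the theorem is informative only when $\eta$ is smaller than the range of the costs by a polynomial factor. It does not yield useful guarantees from constant-factor approximation algorithms.

## References

1. Dadush D, Végh LA, Zambelli G (2026) On finding exact solutions of linear programs in the oracle model. arXiv:2606.11820
2. Davis M, Maschler M (1965) The kernel of a cooperative game. Naval Res Logist Q 12:223–259
3. Elkind E, Goldberg LA, Goldberg PW, Wooldridge M (2009) On the computational complexity of weighted voting games. Ann Math Artif Intell 56:109–131
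4. Faigle U, Kern W, Kuipers J (2001) On the computation of the nucleolus of a cooperative game. Int J Game Theory 30:79–98
5. Faigle U, Kern W, Kuipers J (2006) Computing an element in the lexicographic kernel of a game. Math Meth Oper Res 63:427–433
6. Grötschel M, Lovász L, Schrijver A (1988) Geometric algorithms and combinatorial optimization. Springer, Berlin
7. Hartman E, Hassidim A, Aumann Y, Segal-Halevi E (2023) Leximin approximation: from single-objective to multi-objective. arXiv:2303.12506
8. Karmarkar N, Karp RM (1982) An efficient approximation scheme for the one-dimensional bin-packing problem. In: Proc 23rd FOCS, pp 312–320
9. Kellerer H, Pferschy U, Pisinger D (2004) Knapsack problems. Springer, Berlin
10. Könemann J, Toth J (2020) A general framework for computing the nucleolus via dynamic programming. arXiv:2005.10853
11. Lu T, Xiao H, Fang Q (2026) Flow games with public arcs: the least core and the nucleolus. arXiv:2606.23288
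12. Maggiorano G, Sosso A, Stauffer G (2025) Faster algorithms for the least-core value and the nucleolus in convex games. arXiv:2509.02380
13. Maschler M, Peleg B (1976) Stable sets and stable points of set-valued dynamic systems with applications to game theory. SIAM J Control Optim 14:985–995
14. Maschler M, Peleg B, Shapley LS (1979) Geometric properties of the kernel, nucleolus, and related solution concepts. Math Oper Res 4:303–338
15. Pashkovich K (2018) Computing the nucleolus of weighted voting games in pseudo-polynomial time. arXiv:1810.02670
16. Schmeidler D (1969) The nucleolus of a characteristic function game. SIAM J Appl Math 17:1163–1170
17. Schrijver A (1986) Theory of linear and integer programming. Wiley, Chichester
18. Wilkinson JH (1963) Rounding errors in algebraic processes. Prentice-Hall, Englewood Cliffs
19. Yarom M (1981) The lexicographic kernel of a cooperative game. Math Oper Res 6:88–100
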